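\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{conse}{Corollary}
\newtheorem{theor}{Theorem}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent\underline{#1.} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1.}\medskip}

\title{Convergence Conditions and Aperiodic Trajectories for Window Based
AIMD Congestion Control with Heterogeneous Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the deterministic hybrid model of synchronized AIMD connections
sharing a Drop Tail buffer. Avrachenkov, Ayesta and Piunovskiy proved that, for
identical connections, every trajectory converges to one of at most two cycles.
We extend this theorem to connections with different propagation delays and
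increments, which share a decrease factor and react to an overflow after a
common delay. Convergence is geometric under an explicit condition. The
condition holds for every buffer size, capacity and decrease factor if the
propagation delays differ by a factor less than five. It also holds for
arbitrary propagation delays if there are at most 49 connections with equal
increments. For different decrease factors we give conditions for a unique
globally attracting cycle, which are met at all sufficiently large capacities.
In this case some condition is necessary: we construct two connections whose
trajectories, for an open set of initial windows, converge to no cycle.
\end{abstract}

\section{Introduction}

A TCP connection in Congestion Avoidance follows the AIMD (Additive Increase
Multiplicative Decrease) rule. Its window gains a fixed increment per Round Trip
Time (RTT) and is multiplied by a fixed factor after a congestion signal.
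Connections that share a Drop Tail router interact in two ways. They receive
their signals from the same buffer overflows, and the common queue is a part of
all their RTTs.

Hespanha, Bohacek, Obraczka and Lee \cite{HBOL} described both effects by a
hybrid system and used it to explain the synchronization of connections with a
common RTT. Avrachenkov, Ayesta and Piunovskiy \cite{AAP} analyzed this system
for all parameter values, including those for which one overflow causes several
successive reductions of the window. Their Theorem~1 says that every trajectory
converges to one of at most two cycles, each with a single moment of reduction.
Zhang, Piunovskiy, Ayesta and Avrachenkov \cite{ZPAA} studied the corresponding
question for multiplicative increase. The connections in \cite{AAP} are
identical. Their windows can therefore be added, the differential equations have
a closed form solution, and the return map acts on an interval.

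Heterogeneous connections have been treated in other models. Brown \cite{B}
studied how connections with different RTTs share a buffered link in a fluid
model. Shorten, Leith, Foy and Kilduff \cite{SLFK} represented a synchronized
network by a positive linear system and proved that its stationary point is
globally exponentially stable; see also \cite{SKWL,SWL}. In the linear model the
windows grow in fixed proportions and are reduced at a fixed total load. The
hybrid model has neither property. The proportions change with the queue, the
load at an overflow depends on the preceding motion, and so does the number of
reductions. We know of no earlier convergence theorem for the hybrid model with
unequal propagation delays.

The paper has two parts. In the first part
(Sections~\ref{sec:model}--\ref{sec:cond}) we introduce the model and consider a
common decrease factor. For arbitrary delays and increments, the number of
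reductions per overflow is eventually constant. Under an explicit inequality on
the parameters, every trajectory converges geometrically to one of at most two
cycles. The inequality is automatic for equal delays, so the result contains the
convergence theorem of \cite{AAP}. It also covers any number of connections whose
delays differ by a factor less than five, and up to 49 connections with equal
increments and arbitrary delays. In these two cases there is no restriction on
the buffer size, the capacity or the decrease factor.

In the second part (Section~\ref{sec:beta}) the decrease factors may differ. We
give conditions for a unique globally attracting cycle. We then show that
convergence to a cycle can fail when multiple reductions occur, even with equal
delays.

The main new tool is an estimate of the sensitivity of the motion between two
overflows, which needs no closed form solution. We work in a weighted Euclidean
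norm. The square root scaling behind it was used by Berman, Shorten and Leith
\cite{BSL} to symmetrize the matrix of the linear model. The example of
non-convergence uses the classical theory of rotation numbers for maps with a gap
\cite{K,RT}. The proofs are collected in the Appendix.

\section{Mathematical model}
\label{sec:model}

Let $n$ connections share a router with capacity $\mu>0$ and buffer size $B>0$.
Connection $i$ has window $w_i\ge0$, two way propagation delay $T_i>0$, increment
$m_i>0$ and decrease factor $\beta_i\in(0,1)$. We write $T_{\min}$, $T_{\max}$,
$\beta_{\min}$, $\beta_{\max}$ for the extreme values. If $x\in[0,B]$ is the
buffer content, then
\begin{equation}\label{model}
\frac{dw_i}{dt}=\frac{m_i}{T_i+x/\mu},\qquad
\frac{dx}{dt}=\lambda-\mu,\qquad
\lambda=\sum_{i=1}^n\frac{w_i}{T_i+x/\mu},
\end{equation}
except that $dx/dt=0$ if $x=0$ and $\lambda<\mu$, or if $x=B$ and $\lambda>\mu$.

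An overflow begins when $x=B$ and $\lambda\ge\mu$. The connections are
synchronized: after a common reaction delay $\delta>0$, every $w_i$ is replaced
by $\beta_i^kw_i$, where $k\ge1$ is the smallest integer which makes
$\lambda<\mu$. We call this a \emph{jump of order $k$}. The model of \cite{AAP}
is the case of identical connections with $\delta=T+B/\mu$.

We pass to the variables
\[
v_i=\frac{w_i}{\sqrt{\mu m_i}},\qquad y=\frac{x}{\mu},\qquad b=\frac B\mu,\qquad
R_i(y)=T_i+y,\qquad a_i(y)=\frac{\sqrt{m_i/\mu}}{R_i(y)} .
\]
Below, $\ip{\cdot}{\cdot}$ and $|\cdot|$ are the Euclidean product and norm.
Equations (\ref{model}) become
\begin{equation}\label{free}
\dot v=a(y),\qquad \dot y=z,\qquad z=\ip{a(y)}{v}-1,
\end{equation}
with the same exceptions at $y=0$ and $y=b$. When the buffer is full, the
\emph{load} $\lambda/\mu$ equals $\ell(v)=\ip{a(b)}{v}$. During the reaction
delay $v$ gains $\delta a(b)$, and the load gains
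\[
\gamma=\delta|a(b)|^2 .
\]

\section{Convergence of the system trajectories}
\label{sec:conv}

Let $v^{(0)},v^{(1)},\dots$ be the values of $v$ just after the successive jumps.
They satisfy $v^{(j+1)}=\varphi(v^{(j)})$ for a return map $\varphi$. This map is
discontinuous where the order of the jump changes.

\begin{defin}
A \emph{cycle} is a periodic orbit of $\varphi$. A \emph{$k$-cycle} is a fixed
point of $\varphi$ whose jump has order $k$. A trajectory \emph{converges to a
cycle} if $|v^{(j)}-\varphi^j(V)|\to0$ for some point $V$ of that cycle. It
converges \emph{at rate $\theta$} if this distance is $O(\theta^j)$, with a
constant that may depend on the trajectory.
\end{defin}

We need several quantities which measure heterogeneity. Put
\[
M_k(y)=\sum_i\frac{m_i}{R_i(y)^k},\qquad
\sigma(y)=\left(\frac{M_4}{M_2}-\frac{M_3^2}{M_2^2}\right)^{1/2},
\]
\[
\bar R(y)=\begin{cases}M_1(y)/M_2(y),&\text{if all $\beta_i$ are equal,}\\
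T_{\max}+y,&\text{otherwise.}\end{cases}
\]
With respect to weights proportional to $m_i/R_i^2$, the number $\sigma$ is the
standard deviation of $1/R_i$, and $M_1/M_2$ is the mean of $R_i$. Next, put
\[
y_*=\max\{0,\ \beta_{\min}(T_{\max}+b)-T_{\max}\},\quad
\chi=\max_{y_*\le y\le b}\sigma(y)\bar R(y),\quad
\eta=\frac{\bar R(0)M_2(0)}{\mu},
\]
and let $J=\min\{J_1,J_2\}$, where
\begin{equation}\label{J}
J_1=\chi\int_0^{1-\beta_{\min}}
\min\Big\{1,\frac{2\eta}{\beta_{\min}r}\Big\}\frac{dr}{1-r},
\qquad
J_2=\frac{4b}{3}\Big(\frac1{T_{\min}}-\frac1{T_{\max}}\Big).
\end{equation}
Note that $J\le\chi\ln(1/\beta_{\min})$, and that $J=\chi=0$ for equal delays.

\begin{theor}\label{th1}
Suppose that $\beta_i=\beta$ for all $i$, and let
\[
K=\min\{k\ge1:\ \beta^k(1+\gamma)<1\}.
\]
\begin{itemize}
\item[(a)] For all values of the parameters a $K$-cycle exists. On any
trajectory, the jumps after the first one have order $K$ or $K+1$. Once one of
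them has order $K$, so do all later ones.
\item[(b)] Assume in addition that
\begin{equation}\label{cond}
\theta:=\beta^Ke^{J/2}<1,
\end{equation}
which is the case whenever $\chi<2K$. Then there is exactly one $K$-cycle, at
most one $(K+1)$-cycle, and no other cycle. Every trajectory converges to one of
these cycles at rate $\theta$.
\end{itemize}
\end{theor}

For equal delays, (\ref{cond}) holds with $\theta=\beta^K$. The number of cycles
in (b) cannot be lowered, because two cycles can coexist already for identical
connections \cite[Example~1]{AAP}.

\section{Conditions on the delays and the buffer size}
\label{sec:cond}

Inequality (\ref{cond}) can often be verified without computing $J$.

\begin{conse}\label{co1}
Suppose that $\beta_i=\beta$ for all $i$. Each of the following conditions
implies (\ref{cond}), and hence all conclusions of Theorem~\ref{th1}:
\begin{itemize}
\item[(a)] $T_{\max}<5T_{\min}$;
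\item[(b)] for some $c\ge1$, the connections with $T_i\le cT_{\min}$ contribute a
fraction $f$ of $\sum_i m_i$, and $c(1+f^{-1/2})\le8$;
\item[(c)] the increments $m_i$ are equal and $n\le49$;
\item[(d)] $(B/\mu)(1/T_{\min}-1/T_{\max})<\frac32\ln(1/\beta)$;
\item[(e)] $5(T_{\max}-T_{\min})<4\beta(T_{\max}+B/\mu)$.
\end{itemize}
\end{conse}

Conditions (a)--(c) do not involve $B$, $\mu$, $\beta$ or $\delta$. Conditions
(b) and (c) place no bound on $T_{\max}/T_{\min}$.

\begin{example}
Consider any number of TCP Reno connections, so that $\beta=1/2$ and the
increments are equal. Suppose that at least one connection in nine has a delay of
at most $2T_{\min}$. Then (b) applies with $c=2$, for every buffer size and
whatever the other delays are. If nothing is known about the distribution of the
delays, (d) applies for $B\le\mu T_{\min}$, and (e) applies for
$B\ge\frac32\mu T_{\max}$.
\end{example}

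\section{Connections with different decrease factors}
\label{sec:beta}

We now let all three parameters $T_i$, $m_i$, $\beta_i$ depend on the connection.

\begin{theor}\label{th2}
Suppose that
\begin{equation}\label{cond2}
\beta_{\max}\big(1+\gamma+\min\{1-\beta_{\min},\eta\}\big)<1
\qquad\text{and}\qquad \theta:=\beta_{\max}e^{J/2}<1 .
\end{equation}
Then there is exactly one cycle. It is a $1$-cycle, and every trajectory
converges to it at rate $\theta$.
\end{theor}

\begin{conse}\label{co2}
For any $n$ and any $T_i$, $m_i$, $\beta_i$ there is $\mu_0$ such that
(\ref{cond2}) holds for all $\mu\ge\mu_0$, all $B>0$ and all
$0<\delta\le T_{\max}+B/\mu$.
\end{conse}

The first inequality in (\ref{cond2}) excludes multiple jumps after a transient.
The second is automatic for equal delays. For a common decrease factor,
Theorem~\ref{th1} allows multiple jumps. The next theorem shows that with
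different factors they can destroy the cyclic behavior.

\begin{theor}\label{th3}
Let $n=2$, $\mu=T_1=T_2=1$, $\beta_1=3/4$, $\beta_2=1/4$, $m_1=m_2=m/2$,
$0<B\le10^{-7}$ and $\delta=1+B$. For every $\alpha\in[1/3,1/2]$ there are
$m\in[0.6,0.7]$ and a non-empty open set of initial windows, with $x(0)=B$, such
that all jumps have order $1$ or $2$ and the limiting proportion of jumps of
order $2$ is $\alpha$. If $\alpha$ is irrational, none of these trajectories
converges to a cycle.
\end{theor}

This system differs from that of \cite{AAP} only in that $\beta_1\ne\beta_2$. The
bound on $B$ has not been optimized.

\section{Conclusions}

The convergence theorem for the hybrid AIMD model extends well beyond identical
connections. With a common decrease factor the order of the jumps always
stabilizes, and under (\ref{cond}) every trajectory approaches one of at most two
cycles. With different decrease factors a single cycle attracts all trajectories
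at large capacities, while aperiodic motion is possible at small ones.

Two questions remain open. We do not know whether (\ref{cond}) can be omitted
from Theorem~\ref{th1}(b) as far as convergence is concerned. We have also kept
the assumption of full synchronization, so the results do not cover connections
which react to the same overflow at different moments.

\section*{Appendix}

\head{Excursions of the queue}

Let
\[
X_0=\{v\ge0:\ \beta_{\min}\le\ell(v)<1\}.
\]
If the $\beta_i$ are not all equal, put $X=X_0$. If they are equal, let $X$ be
the set of $v\in X_0$ whose windows are \emph{ordered}, meaning that
\begin{equation}\label{order}
w_i/m_i\ge w_l/m_l\qquad\text{whenever } T_i<T_l .
\end{equation}
In both cases $X$ is convex.

\begin{lemma}\label{l1}
Every trajectory has infinitely many jumps, and $v^{(j)}\in X_0$ for all $j$.
Moreover, $\varphi(X)\subset X$, and $v^{(j)}\in X$ for all large $j$.
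\end{lemma}

\pf{Proof}
Since $a(y)\ge a(b)$ componentwise, after time $t$ without jumps we have
$z\ge t|a(b)|^2-1$. Hence an overflow occurs in finite time. By the minimality of
$k$, the load before the last of the $k$ reductions is at least $1$. The load
after it therefore lies in $[\beta_{\min},1)$.

Suppose the $\beta_i$ are equal and $T_i<T_l$. The difference
$d=w_i/m_i-w_l/m_l$ increases between jumps, and it gains
$d_0=\delta(1/R_i(b)-1/R_l(b))>0$ during each reaction delay. A jump multiplies
it by a number in $(0,1)$. Thus $d^{(j+1)}\ge\min\{0,d^{(j)}+d_0\}$, so $d$
becomes non-negative and remains so.
\eop

For $v\in X_0$ put $h=h(v)=1-\ell(v)\in(0,1-\beta_{\min}]$. The \emph{excursion}
from $v$ is the trajectory from $(v,b)$ up to the first time $\tau>0$ at which
$y=b$. Let $S(v)=v(\tau)$, and let $\omega(v)=z(\tau)$ be the \emph{overshoot}.
The load just before the next jump is $1+\gamma+\omega(v)$. If this jump has
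order $k$, then
\begin{equation}\label{Phi}
\varphi(v)=\Phi_k(v):=D^k\big(S(v)+\delta a(b)\big),\qquad
D={\rm diag}(\beta_1,\dots,\beta_n).
\end{equation}

An arc is \emph{free} if it satisfies (\ref{free}). Since $da_i/dy=-a_i/R_i$, on
a free arc
\begin{equation}\label{zdot}
\dot z=|a|^2-Qz,\qquad Q=\sum_i\frac{a_iv_i}{R_i}>0 .
\end{equation}
As in \cite{AAP}, an excursion is \emph{clipped} if it stays at $y=0$ for a
positive time, that is, if it reaches $y=0$ with $z<0$. While it stays there,
$\dot z=|a(0)|^2$.

\begin{lemma}\label{l2}
\begin{itemize}
\item[(a)] On an excursion from $v\in X_0$, the function $z$ vanishes exactly
once, passing from negative to positive values. We have $0<\omega(v)<h(v)$, and
$y\ge y_*$ throughout.
\item[(b)] $S$ and $\omega$ are continuous in $v\in X_0$ and in the parameters.
\item[(c)] If $v\in X$, then along the excursion
\begin{equation}\label{Q}
Q\ge\frac{1+z}{\bar R(y)},\qquad \bar R(y)|a(y)|^2\le\eta,
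\end{equation}
and $\omega(v)\le\eta$.
\end{itemize}
\end{lemma}

\pf{Proof}
(a) We have $z(0)=-h<0$, and $\dot z>0$ whenever $z=0$. Since $y$ returns to $b$,
this proves the first assertion and $\omega>0$. The function
$z^2/2-\int_0^y|a(y')|^2dy'$ has derivative $-Qz^2$ on free arcs and
$z|a(0)|^2\le0$ while the queue stays empty. It is therefore smaller at time
$\tau$ than at time $0$, which gives $\omega<h$.

While $z\le0$, the growth of the windows gives
\[
1\ge\ip{a(y)}{v(0)}\ge(1-h)\min_i\frac{R_i(b)}{R_i(y)}
\ge\beta_{\min}\frac{T_{\max}+b}{T_{\max}+y}.
\]
Hence the lowest level of the excursion is at least $y_*$.

(b) Up to time $\tau$ the motion is (\ref{free}) reflected at $y=0$. The
reflection map $f\mapsto f(t)-\min\{0,\min_{t'\le t}f(t')\}$ is Lipschitz in the
supremum norm. By Gronwall's inequality the reflected solution depends
continuously on the initial state and the parameters. It leaves and reaches the
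level $b$ transversally, by (a), so $\tau$, $S$ and $\omega$ are continuous.

(c) We have
\[
\frac{Q}{1+z}=\frac{\sum_iw_i/R_i^2}{\sum_iw_i/R_i}\ge\frac1{T_{\max}+y}.
\]
If the $\beta_i$ are equal, (\ref{order}) holds along the excursion. Chebyshev's
sum inequality for the similarly ordered sequences $w_i/m_i$ and $1/R_i$, with
weights $m_i/R_i$, then shows that the ratio is at least $M_2/M_1$. This proves
the first inequality in (\ref{Q}). The function $\mu\bar R|a|^2=\bar RM_2$ equals
either $M_1$ or $\sum_im_i(T_{\max}+y)/(T_i+y)^2$. Both decrease in $y$, which
proves the second inequality. Finally, for $z\ge0$, (\ref{zdot}) and (\ref{Q})
give $\dot z\le(\eta-z)/\bar R$. Hence $z$ cannot rise above $\eta$.
\eop

\head{Stability of excursions}

The following estimate is the main step. The difficulty is that a perturbation
measured at a fixed queue level becomes singular at the turning point $z=0$. We
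pass this point with one quadratic form and finish the excursion with another.

\begin{lemma}\label{l3}
For all $v,\tilde v\in X$ we have $|S(v)-S(\tilde v)|\le e^{J/2}|v-\tilde v|$.
\end{lemma}

\pf{Proof}
\emph{Step 1: variational equations.} Let $\nu=a/|a|$ and $\kappa=d\nu/dy$. Then
$\kappa\perp\nu$ and
\[
\kappa_i=-\nu_i\Big(\frac1{R_i}-\sum_l\frac{\nu_l^2}{R_l}\Big),\qquad
\nu_i^2=\frac{m_i}{R_i^2M_2},
\]
so $|\kappa|=\sigma(y)$. Along a free arc, a variation $(u,\psi)$ of $(v,y)$
satisfies
\[
\dot u=\psi\,(|a|'\nu+|a|\kappa),\qquad \dot\psi=|a|\ip{\nu}{u}-Q\psi,
\]
where $|a|'=d|a|/dy$. Put
\[
p=u-\ip{\nu}{u}\nu,\qquad G=z\ip{\nu}{u}-|a|\psi .
\]
If $z\ne0$, the variation of the point $v$ at which the arc crosses a fixed level
$y$ is
\begin{equation}\label{level}
u-\frac{\psi}{z}\,a=p+\frac Gz\,\nu,\qquad\text{with squared norm}\qquad
W=|p|^2+\frac{G^2}{z^2}.
\end{equation}
Since $\dot\nu=z\kappa$, we have
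$\frac{d}{dt}\ip{\nu}{u}=z\ip{\kappa}{p}+|a|'\psi$. Differentiate $G$ and
$|p|^2=|u|^2-\ip{\nu}{u}^2$, using (\ref{zdot}). The terms with $|a|'$ cancel,
and we obtain
\begin{equation}\label{var}
\dot G=-QG+z^2\ip{\kappa}{p},\qquad \frac{d}{dt}|p|^2=-2G\ip{\kappa}{p}.
\end{equation}

\emph{Step 2: two quadratic forms.} By (\ref{zdot}) and (\ref{var}),
\begin{equation}\label{W}
\dot W=-2|a|^2G^2/z^3\le0\qquad\text{when } z>0 .
\end{equation}
On the initial free arc of an excursion from $v\in X$ put
\[
I(t)=\exp\int_0^tQ\,dt',\qquad r=\frac hI,\qquad s=\frac zr,\qquad
U=|p|^2+\frac{G^2}{r^2}.
\]
Then
\begin{equation}\label{s}
\dot r=-Qr,\qquad s(0)=-1,\qquad \dot s=|a|^2I/h>0 .
\end{equation}
We have $U=W$ when $s=\pm1$. While $|s|\le1$, (\ref{var}) gives
\begin{equation}\label{U}
\dot U=-2(1-s^2)G\ip{\kappa}{p}\le\sigma r(1-s^2)U .
\end{equation}

On the descending branch of this arc, and on the ascending branch if there is
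one, we may take $y$ as the variable. Since $\dot y=hs/I$,
\begin{equation}\label{s2}
\frac{d(s^2)}{dy}=\frac{2|a(y)|^2I^2}{h^2}.
\end{equation}
Suppose the excursion is not clipped. Then $s=0$ at its lowest level, and at any
higher level $I$ is larger on the ascending branch than on the descending one. By
(\ref{s2}),
\begin{equation}\label{branches}
s^2_{\rm ascending}(y)\ge s^2_{\rm descending}(y).
\end{equation}
In particular $s(\tau)\ge1$, so there is a time $t_*\le\tau$ with $s(t_*)=1$. For
a clipped excursion, let $t_*$ be the first time at which $y=0$. In both cases
$|s|\le1$ on $[0,t_*]$.

\emph{Step 3: the growth of $U$.} We claim that
\begin{equation}\label{int}
\int_0^{t_*}\sigma r(1-s^2)\,dt\le J .
\end{equation}
On $[0,t_*]$ we have $|z|\le r\le h\le1-\beta_{\min}$. By (\ref{Q}),
$1/\bar R\le Q/(1-r)$. Since $y\ge y_*$, it follows that
\[
\sigma\le\frac{\chi Q}{1-r},\qquad |a|^2\le\frac{\eta Q}{\beta_{\min}} .
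\]
The second inequality and (\ref{s}) give
\[
1+s=\frac1h\int_0^t|a|^2I\,dt'\le\frac{\eta(I-1)}{\beta_{\min}h}
\le\frac{\eta}{\beta_{\min}r}.
\]
Hence $1-s^2\le\min\{1,2\eta/(\beta_{\min}r)\}$. The substitution $Qr\,dt=-dr$
now bounds the integral in (\ref{int}) by $J_1$.

For the other bound, let $y_0$ be the lowest level of the excursion and let
$\xi=(y-y_0)/(b-y_0)$. On the descending branch both $|a|$ and $I$ are decreasing
functions of $y$, so $s^2$ is concave in $y$ by (\ref{s2}). It is non-negative at
$y_0$ and equals $1$ at $b$. Therefore $s^2\ge\xi$. If the excursion is not
clipped, (\ref{branches}) gives the same inequality on the ascending branch. A
standard deviation is at most half the range, so
\begin{equation}\label{range}
\sigma(y)\le\frac12\Big(\frac1{T_{\min}+y}-\frac1{T_{\max}+y}\Big)
\le\frac12\Big(\frac1{T_{\min}}-\frac1{T_{\max}}\Big).
\end{equation}
As $r\,dt=|dy|/|s|$, each branch contributes to (\ref{int}) at most
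\[
\frac b2\Big(\frac1{T_{\min}}-\frac1{T_{\max}}\Big)
\int_0^1\frac{1-\xi}{\sqrt\xi}\,d\xi=\frac{J_2}2 .
\]
This proves (\ref{int}). For the initial variation $(u,\psi)=(\zeta,0)$ we have
$U(0)=|\zeta|^2$, so (\ref{U}) yields
\begin{equation}\label{Ubound}
U(t_*)\le e^J|\zeta|^2 .
\end{equation}

\emph{Step 4: unclipped excursions.} Let $S_0$ be the map defined like $S$ but
without the constraint $y\ge0$. It is smooth near any $v\in X$ whose excursion is
not clipped, and $S_0(v)=S(v)$ at such a point. By (\ref{level}), (\ref{W}) and
(\ref{Ubound}),
\[
|S_0'(v)\zeta|^2=W(\tau)\le W(t_*)=U(t_*)\le e^J|\zeta|^2 .
\]

\emph{Step 5: clipped excursions.} Being clipped is an open condition. Near such
a point, $S$ is a composition of three smooth maps: the descent to $y=0$, the
motion with an empty queue, and the ascent to $y=b$. The second map moves $v$ in
the direction $a(0)$ until $\ip{a(0)}{v}=1$. It is thus the orthogonal projection
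onto this hyperplane, and it takes the variation (\ref{level}) to $p(t_*)$.

The ascent therefore starts with $u=p(t_*)$ and $\psi=z=G=0$. Measure time from
its start. Then $z\sim|a(0)|^2t$, and (\ref{var}) gives $G=O(t^3)$. Hence
$W\to|p(t_*)|^2$ as $t\downarrow0$. By (\ref{W}) and (\ref{Ubound}),
\[
|S'(v)\zeta|^2\le|p(t_*)|^2\le U(t_*)\le e^J|\zeta|^2 .
\]

\emph{Step 6: integration along a segment.} Let $F(q)=S(v+q(\tilde v-v))$ for
$0\le q\le1$, and let $L=e^{J/2}|\tilde v-v|$. The segment lies in $X$, and $F$
is continuous by Lemma~\ref{l2}(b). Let $Z$ be the closed set of $q$ for which
the excursion is not clipped. Outside $Z$ we have $|F'|\le L$ by Step~5.

For $q\in Z$ and $q'>q$, put $q''=\max(Z\cap[q,q'])$. By Step~5 and continuity,
$|F(q')-F(q'')|\le L(q'-q'')$. Since $S=S_0$ at the points corresponding to $q$
and $q''$, Step~4 gives $|F(q'')-F(q)|\le(L+o(1))(q''-q)$ as $q'\downarrow q$.
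Thus the upper right Dini derivative of the continuous function $|F(q)-F(0)|$ is
at most $L$ on all of $[0,1)$. It follows that $|F(1)-F(0)|\le L$.
\eop

By (\ref{Phi}) and Lemma~\ref{l3},
\begin{equation}\label{contr}
|\Phi_k(v)-\Phi_k(\tilde v)|\le\beta_{\max}^ke^{J/2}|v-\tilde v|,\qquad
v,\tilde v\in X .
\end{equation}

\head{Orders of jumps and convergence}

The next proof follows the plan of \cite{AAP}: reduce to two orders, and then
apply a contraction for each order. The inequality $\omega<h$ takes the place of
the explicit formulae used there.

\pf{Proof of Theorem~\ref{th1}}
(a) Put $h_*=1-\beta^K(1+\gamma)$. The definition of $K$ gives
$0<h_*\le1-\beta$. Let $v\in X_0$. The load before the next jump is
$1+\gamma+\omega>1+\gamma$, so the order is at least $K$. Since
$\omega<h\le1-\beta$,
\begin{equation}\label{K1}
\beta^{K+1}(1+\gamma+\omega)<\beta+\beta^{K+1}(1-\beta)<1 .
\end{equation}
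Hence the order is at most $K+1$.

The order is $K$ if and only if $\beta^K\omega(v)<h_*$, and in that case
\[
h(\varphi(v))=h_*-\beta^K\omega(v)<h_* .
\]
If $h(v)\le h_*$, then $\omega(v)<h_*$. The order is then $K$, and
$h(\varphi(v))\ge(1-\beta^K)h_*$. This proves that order $K$ persists. Together
with Lemma~\ref{l1}, it also shows that $\varphi=\Phi_K$ maps the set
\[
X_K=\{v\in X:\ (1-\beta^K)h_*\le h(v)\le h_*\}
\]
continuously into itself. This set is compact and convex, and it contains a
multiple of $(\sqrt{m_1},\dots,\sqrt{m_n})$. Brouwer's theorem gives a $K$-cycle.

(b) If $\chi<2K$, then $\theta\le\beta^{K-\chi/2}<1$. Now assume only
(\ref{cond}). By (\ref{contr}), both $\Phi_K$ and $\Phi_{K+1}$ are
$\theta$-Lipschitz on $X$, so each has at most one fixed point there. By
Lemma~\ref{l1}, every cycle lies in $X$.

By (a) and Lemma~\ref{l1}, every trajectory eventually satisfies $v^{(j)}\in X$
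and $v^{(j+1)}=\Phi_k(v^{(j)})$ with a fixed $k\in\{K,K+1\}$. If $k=K$, it
converges to the $K$-cycle at rate $\theta$. If $k=K+1$, the differences
$v^{(j+1)}-v^{(j)}$ are $O(\theta^j)$, so $v^{(j)}$ converges at rate $\theta$ to
a point $V$. By (\ref{K1}),
\[
\beta\le\ell(V)\le\beta+\beta^{K+1}(1-\beta)<1 .
\]
Thus $V\in X$ and $\Phi_{K+1}(V)=V$. At the jump following $V$, the load after
$K$ reductions is $\ell(V)/\beta\ge1$. That jump therefore has order $K+1$, and
$V$ is a $(K+1)$-cycle. Finally, a periodic orbit which converges to a fixed
point is that fixed point, so there are no other cycles.
\eop

\pf{Proof of Theorem~\ref{th2}}
Let $\ell_*<1$ be the left-hand side of the first inequality in (\ref{cond2}).
For $v\in X$, Lemma~\ref{l2} gives $\omega(v)\le\min\{1-\beta_{\min},\eta\}$. One
reduction therefore brings the load down to at most $\ell_*$. So $\varphi=\Phi_1$
on $X$, and $\varphi$ maps $X$ into its compact subset
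$\{v\in X:\ell(v)\le\ell_*\}$. The theorem follows from (\ref{contr}), the Banach
fixed point theorem and Lemma~\ref{l1}.
\eop

\head{Effects of the delays and the router buffer}

\pf{Proof of Corollary~\ref{co1}}
Since $K\ge1$, it suffices to show that $\chi<2$ or $J_2<2\ln(1/\beta)$. The
latter inequality is (d). For either definition of $\bar R$ we have
$\bar R\le T_{\max}+y$, so (\ref{range}) gives
\begin{equation}\label{chi}
\chi\le\frac{T_{\max}-T_{\min}}{2(T_{\min}+y_*)} .
\end{equation}
Each of (a) and (e) implies $T_{\min}+y_*>(T_{\max}-T_{\min})/4$, and hence
$\chi<2$.

For (b), fix $y$ and put
\[
\xi_0=\frac1{c(T_{\min}+y)},\qquad A=\frac{2\sqrt f}{1+\sqrt f}\,\xi_0\le\xi_0 .
\]
The function $\xi^2-A\xi$ is at least $-A^2/4$ everywhere, and at least
$\xi_0^2-A\xi_0$ for $\xi\ge\xi_0$. The connections with $T_i\le cT_{\min}$ have
$1/R_i\ge\xi_0$. Therefore
\[
\frac{M_2-AM_1}{M_0}\ge f(\xi_0^2-A\xi_0)-(1-f)\frac{A^2}4=0,
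\]
that is, $\bar R\le1/A$. By (\ref{range}), $\sigma<1/(2(T_{\min}+y))$. Hence
$\sigma\bar R<c(1+f^{-1/2})/4\le2$. The maximum defining $\chi$ is attained, so
$\chi<2$. Finally, (c) is a case of (b) with $c=1$ and $f\ge1/49$.
\eop

\pf{Proof of Corollary~\ref{co2}}
Both $\eta$ and $\gamma\le(T_{\max}+b)M_2(b)/\mu$ are at most
$T_{\max}M_2(0)/\mu$. By (\ref{chi}), $\chi\le(T_{\max}/T_{\min}-1)/2$. These
bounds do not depend on $B$ or $\delta$. Dominated convergence in (\ref{J}) shows
that $J_1$, like $\eta$ and $\gamma$, tends to zero as $\mu\to\infty$, uniformly
in $B$ and $\delta$. Since $\beta_{\max}<1$, (\ref{cond2}) follows.
\eop

\head{Aperiodic trajectories}

We use the following standard facts \cite[Section~3.7]{ALM}. Let $l>0$, and let
$H:\mathbb R\to\mathbb R$ be continuous and non-decreasing with
$H(\xi+l)=H(\xi)+l$. Then there is a number $\rho(H)$ such that
\begin{equation}\label{rot}
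|H^j(\xi)-\xi-j\rho(H)|\le l\qquad\text{for all }\xi\in\mathbb R,\ j\ge1,
\end{equation}
and $\rho(H)$ depends continuously on $H$ in the supremum metric.

\pf{Proof of Theorem~\ref{th3}}
\emph{Step 1: the overshoot.} Since $T_1=T_2$, the total window and the queue
satisfy a closed system between jumps. For fixed $m$ the overshoot is thus a
function $\omega(h)$ of $h$ alone. It is $1$-Lipschitz, by Lemma~\ref{l3} with
$J=0$ applied to points with $v_1=v_2$.

Suppose an excursion is not clipped. On its descent $|a|^2\le m$, $Q\le1$ and
$|z|\le1$. Multiplying (\ref{zdot}) by $z$ and integrating over the descent, we
get $h^2/2\le b(m+1)$, so $h<10^{-3}$. Hence all excursions with $h\ge10^{-3}$
are clipped. They start their ascent from $y=z=0$, and so they have the same
overshoot $\omega_0$. By Lemma~\ref{l2}(a), $0<\omega(h)<10^{-3}$ for all $h$.

The load before a jump which follows a clipped excursion is
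\[
P=1+\frac m{1+b}+\omega_0 .
\]
The number $c=4/P-2$ is continuous in $m$. It exceeds $0.49$ at $m=0.6$ and is
below $0.36$ at $m=0.7$. We restrict $m$ to a closed subinterval on which
$c\in[0.443,0.451]$, with these two values taken at its endpoints. On this
subinterval $1.63<P<1.64$.

\emph{Step 2: an induced map.} Describe a state with full buffer by
\[
(\Sigma,\Delta)=\frac{(w_1+w_2,\ w_1-w_2)}{1+b}.
\]
Here $\Sigma$ is the load. The difference $\Delta$ does not change between jumps.
Jumps of orders $1$ and $2$ send $(\Sigma,\Delta)$, respectively, to
\[
\Big(\frac\Sigma2+\frac\Delta4,\ \frac\Sigma4+\frac\Delta2\Big)
\qquad\text{and}\qquad
\Big(\frac{5\Sigma}{16}+\frac\Delta4,\ \frac\Sigma4+\frac{5\Delta}{16}\Big).
\]
We follow the states just before the jumps, and write $[\xi]$ for $(P,P\xi)$. The
jump from $[\xi]$ has order $1$ exactly when $\xi<c$, and it then gives
$h=P(c-\xi)/4$. In particular, for $\xi\le0.4$ it is followed by a clipped
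excursion, and the next state is $[1/4+\xi/2]$.

Let $\xi\in[c,0.455)$. Two reductions give a load below $3/4$. So the jump has
order $2$, the excursion is clipped, and the next state is $[1/4+5\xi/16]$. Since
$1/4+5\xi/16<0.4$, a jump of order $1$ follows and leads to $[3/8+5\xi/32]$.

Let $\xi\in[0.44,c)$. A jump of order $1$ leads to the state
\[
\big(P(1-E),\ P(1/4+\xi/2)\big),\qquad
E=E(\xi)=\frac{\omega_0-\omega(P(c-\xi)/4)}{P}.
\]
By Step~1, $|E|\le10^{-3}$ and $E$ is $\frac14$-Lipschitz. From this state one
reduction leaves a load of at least $1.63\,(0.4995+0.1175)>1$, while two
reductions give a load below $3/4$. The jump therefore has order $2$ and leads to
$[21/64+5\xi/32-E/4]$. The number in brackets is below $0.4$, so a jump of order
$1$ and a clipped excursion follow.

Altogether, $[\xi]$ is taken to $[g(\xi)]$, where
\[
g(\xi)=\begin{cases}
\dfrac{53}{128}+\dfrac{5\xi}{64}-\dfrac{E(\xi)}8,&0.44\le\xi<c
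\quad(\text{orders }1,2,1),\\[3mm]
\dfrac38+\dfrac{5\xi}{32},&c\le\xi<0.455\quad(\text{orders }2,1).
\end{cases}
\]
The left branch takes values in $[0.448,0.450]$, and the right branch in
$[0.443,0.447]$. Thus $g$ maps $[0.44,0.455)$ into itself. Both branches are
continuous, with difference quotients at least $5/64-1/32=3/64$.

\emph{Step 3: the rotation number.} Put $l=0.015$. Define $F=g$ on the left
branch and $F=g+l$ on the right branch, and extend $F$ by $F(\xi+l)=F(\xi)+l$. By
the ranges found above, all discontinuities of $F$ are upward jumps. Hence
$F(\xi')-F(\xi)\ge\frac3{64}(\xi'-\xi)$ for $\xi'>\xi$. The function
\[
H(u)=\inf\{\xi:\ F(\xi)\ge u\}
\]
is therefore non-decreasing and $\frac{64}3$-Lipschitz. It satisfies
$H(u+l)=H(u)+l$ and $H(F(\xi))=\xi$.

As $m\to m'$, the corresponding maps $F$ converge at every point not congruent to
$c(m')$ modulo $l$, by Lemma~\ref{l2}(b). So the maps $H$ converge pointwise. The
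convergence is uniform by their common Lipschitz bound and periodicity. Thus
$\rho(H)$ is continuous in $m$.

For $\xi\in[0.44,0.455)$ we have $F^j(\xi)=g^j(\xi)+lN_j$, where $N_j$ counts the
uses of the right branch in the first $j$ steps. Applying (\ref{rot}) at the
point $F^j(\xi)$, we get $N_j/j\to\varrho:=-\rho(H)/l$ for every such $\xi$. When
$c=0.443$, the right branch has the fixed point $4/9$, so $\varrho=1$. When
$c=0.451$, the interval $[0.448,0.450]$ is invariant under the left branch, so
$\varrho=0$. Hence $\varrho$ takes every value in $[0,1]$.

Each application of $g$ contains exactly one jump of order $2$. It contains two
jumps in total on the right branch and three on the left. The limiting proportion
of jumps of order $2$ is therefore $1/(3-\varrho)$, and we can choose $m$ to make
it equal to $\alpha$. Every initial state with $x=B$, $0.8<\Sigma<0.9$ and
$0.44P<\Delta<0.455P$ has positive windows and reaches $[\Delta/P]$ through a
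clipped excursion. These states form the required open set.

\emph{Step 4: absence of convergence.} Suppose that one of these trajectories
converges to a cycle. The vector $S(v)+\delta a(b)$ is continuous on $X_0$ and
has positive components. By (\ref{Phi}), the orders of the jumps on the
trajectory must then eventually coincide with those on the cycle. They are thus
eventually periodic, and $\alpha$ is rational.
\eop

\end{document}
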